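# Post-Processing Is Necessary: No Posterior for High-Dimensional Sparse Covariances Is Both Sparsistent and Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding the draws of an inverse-Wishart posterior gives a distribution on sparse covariances that is minimax in spectral norm. It is also sparsistent, meaning that it sets every true zero to zero. We prove that no prior can reproduce these two properties. On a class of well-conditioned matrices with boundedly many nonzero entries per row, every sparsistent posterior has worst-case error of order at least $\min\{1,(p^{1-\delta}/n)^{1/2}\}$ when $p\le n^{11/10}$. It is therefore inconsistent when $p$ slightly exceeds $n$. If rows may have $n^\beta$ nonzero entries with $\beta>1/4$, inconsistency holds for every $p\ge n$. We also show that a posterior attaining the minimax rate must report nearly $p$ false edges. The results extend to empirical Bayes by marginal likelihood and to penalized likelihood with any nonrandom penalty.

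## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations from $N_p(0,\Sigma_0)$, where most entries of $\Sigma_0$ are zero. An analysis of such data should estimate $\Sigma_0$ accurately, and it should not report dependence between independent variables. Thresholding the sample covariance does both, even when $p$ is much larger than $n$ (Bickel and Levina, 2008; Rothman, Levina and Zhu, 2009), and its spectral norm rate is minimax (Cai and Zhou, 2012).

The theory for methods built on the likelihood is more limited. Priors for sparse covariances were developed by Khare and Rajaratnam (2011) and Wang (2015). The contraction theorems of Lee, Jo and Lee (2021) and Lee, Jo, Lee and Lee (2022) concern the Frobenius norm and need $p<n$. Lam and Fan (2009) proved sparsistency and rates for penalized likelihood when the total number of nonzero off-diagonal entries is small compared with $n$.

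To reach $p>n$, Lee and Lee (2021) stepped outside Bayes' rule. They threshold the draws of an inverse-Wishart posterior, and show that this post-processed posterior is minimax. Their work raises the question of whether that step is only a convenience. Could a sufficiently well designed prior do the same job?

We show that it cannot. Earlier negative results are of three other kinds. Some restrict the form of the method, to the lasso (Zhao and Yu, 2006), separable penalties (Zhang, Wainwright and Jordan, 2015) or convex penalties (Celentano and Montanari, 2019). Some find conflicts between selection and estimation that affect every estimator (Yang, 2005; Song and Cheng, 2018). Hoffmann, Rousseau and Schmidt-Hieber (2015) allow every prior, but bound the vanishing posterior mass outside a ball, not the radius of that ball. Our bounds concern the radius, and hold for every prior and penalty in a problem that thresholding solves. We know of no earlier separation of this kind.

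The contributions are these.

- With bounded row sparsity and bounded spectrum, a sparsistent posterior cannot improve on the rate $\min\{1,(p^{1-\delta}/n)^{1/2}\}$ for $p\le n^{11/10}$. The post-processed posterior has rate $(\log p/n)^{1/2}$.
- With row sparsity $n^\beta$, $\beta>1/4$, no sparsistent posterior is consistent for any $p\ge n$.
- Tolerating a few false edges does not help. The minimax rate requires $p$ of them, up to a logarithmic factor.

Section 2 defines the procedures and states the results. Section 3 constructs the difficult covariances and proves the first theorem from four lemmas. Section 4 is a discussion. All remaining proofs are in the supplementary material below.

## 2 Post-Processed and Likelihood-Based Posteriors

### 2.1 Notation

For a matrix $A$, let $\|A\|$ and $\|A\|_F$ be the spectral and Frobenius norms. Put $|A|_\infty=\max|a_{ij}|$, $|A|_1=\sum|a_{ij}|$ and $\langle A,A'\rangle=\operatorname{tr}(A^TA')$. Let $\|A\|_{rc}$ be the largest absolute row or column sum. This norm is submultiplicative, and $|A|_\infty\le\|A\|\le\|A\|_{rc}\le|A|_1$. Multiplication by $A$ on either side increases $|\cdot|_\infty$, $|\cdot|_1$ and $\|\cdot\|_F$ by at most the factor $\|A\|_{rc}$.

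Let $\mathcal C_p$ be the set of positive definite $p\times p$ matrices. We write $\Theta=\Sigma^{-1}$, $\Theta_*=\Sigma_*^{-1}$, and so on. With $S=n^{-1}\sum X_iX_i^T$, the likelihood is proportional to $e^{n\ell/2}$, where
$$\ell(\Sigma)=\ell(\Sigma;S)=-\langle\Theta,S\rangle-\log\det\Sigma .$$
The parameter space is the exactly sparse case of the class of Lee and Lee (2021):
$$\mathcal G(s,M)=\{\Sigma\in\mathcal C_p:\ \text{each row has at most $s$ nonzero entries},\ \max_j\sigma_{jj}\le M,\ \lambda_{\min}(\Sigma)\ge1/M\}.$$
The number of false edges of $\Sigma$ and their total mass are
$$\mathrm{FP}=\#\{i<j:\sigma_{ij}\ne0=\sigma_{0,ij}\},\qquad \mathrm{FM}=\sum_{(i,j):\,\sigma_{0,ij}=0}|\sigma_{ij}| .$$

A procedure assigns a distribution $\Pi$ on $\mathcal C_p$ to the data. We write $\mathbb P_{\Sigma_0}$ for the joint law of the data and a draw $\Sigma\sim\Pi$. The procedure is *sparsistent* on a class if $\mathbb P_{\Sigma_0}(\mathrm{FP}=0)\to1$ uniformly on it. It is *consistent* if $\mathbb P_{\Sigma_0}(\|\Sigma-\Sigma_0\|\le r_n)\to1$ uniformly for some $r_n\to0$.

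### 2.2 The procedures

The thresholding post-processed posterior starts from the prior density proportional to $|\Sigma|^{-\nu_n/2}e^{-\operatorname{tr}(\Theta A_n)/2}$. In each posterior draw, entries smaller than $\gamma(\log p/n)^{1/2}$ in absolute value are set to zero. If necessary, a multiple of the identity is then added to raise the smallest eigenvalue to $\epsilon_n$. The following fact is essentially contained in Lee and Lee (2021).

**Proposition 1.** *Fix $M$. Suppose that $p\to\infty$, $s^2\log p=o(n)$, $0<\nu_n-2p=O(1)$, $\|A_n\|=O(1)$, $0<\epsilon_n\le1/(2M)$, and $\gamma$ is a large constant. Then, uniformly on $\mathcal G(s,M)$, the post-processed posterior satisfies*
$$\mathbb P_{\Sigma_0}\Big(\mathrm{FP}=0,\ \|\Sigma-\Sigma_0\|\le2\gamma s\sqrt{\log p/n}\Big)\to1 .$$

We compare it with the following procedures. Let $\mathfrak P$ be any nonrandom family of Borel measures on $\mathcal C_p$. It may depend on $n,p,s,M$. Let $\hat\pi\in\mathfrak P$ be a measurable choice of maximizer of $\int e^{n\ell/2}d\pi$. We assume that almost surely the maximum is attained, positive and finite. We call
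$$\Pi(d\Sigma)\propto e^{n\ell(\Sigma)/2}\,\hat\pi(d\Sigma)$$
a *likelihood-based posterior*. There are three main cases.

(a) A single measure gives the ordinary posterior of any prior, including hierarchical and improper ones.

(b) A family of priors gives empirical Bayes by marginal likelihood. With weights, it also gives the posterior within the most probable graph.

(c) The family $\{e^{-\operatorname{pen}(\Sigma)}\delta_\Sigma\}$ of weighted point masses gives penalized maximum likelihood, with no condition on the form of the penalty.

### 2.3 Lower bounds for all priors

**Theorem 1.** *For every $\delta\in(0,1)$ there are constants $s,M$ with the following property. Suppose that $p\to\infty$, $p\le n^{11/10}$, and*
$$r_n=o\Big(\min\big\{1,\sqrt{p^{1-\delta}/n}\big\}\Big).$$
*Then every sequence of likelihood-based posteriors satisfies*
$$\inf_{\Sigma_0\in\mathcal G(s,M)}\mathbb P_{\Sigma_0}\big(\mathrm{FM}\le r_n,\ |\Sigma-\Sigma_0|_\infty\le r_n\big)\to0 .$$

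Given $a\in(1,11/10)$, choose $\delta$ with $a(1-\delta)\ge1$. The theorem then says that **for $n^a\le p\le n^{11/10}$, no posterior is both sparsistent and consistent on $\mathcal G(s,M)$**. The failure is visible in a single entry. Since only the false mass is restricted, the theorem also applies to continuous shrinkage priors.

For $p\le n/2$, the bound is within a factor $p^{\delta/2}$ of $(p/n)^{1/2}$. This is the spectral norm rate of the inverse-Wishart posterior, which makes no use of sparsity (Lee and Lee, 2018).

The next result removes the upper limit on $p$ by letting the sparsity grow.

**Theorem 2.** *Let $\beta>1/4$ and $p\ge n$. No sequence of likelihood-based posteriors is both sparsistent and consistent on $\mathcal G(n^\beta,3)$.*

By Proposition 1, the post-processed posterior has both properties on this class whenever $\log p=o(n^{1-2\beta})$. The last result allows false edges.

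**Theorem 3.** *Let $\delta,s,M$ be as in Theorem 1. Let $p$ and $k\ge0$ be any integer sequences such that $m=\min\{p/(k+1),\sqrt n\}\to\infty$. If $r_n=o\big(\sqrt{m^{1-\delta}/n}\big)$, then every sequence of likelihood-based posteriors satisfies*
$$\inf_{\Sigma_0\in\mathcal G(s,M)}\mathbb P_{\Sigma_0}\big(\mathrm{FP}\le k,\ |\Sigma-\Sigma_0|_\infty\le r_n\big)\to0 .$$

**Corollary 1.** *Let $\delta<1/2$, $p\to\infty$ and $\log p\le n^{1/2-\delta}$. Suppose that a likelihood-based posterior has $\|\Sigma-\Sigma_0\|=O_P(\sqrt{\log p/n})$ uniformly on $\mathcal G(s,M)$. Then*
$$\sup_{\Sigma_0\in\mathcal G(s,M)}\mathbb P_{\Sigma_0}\big(\mathrm{FP}>p/(\log p)^{1+2\delta}\big)\to1 .$$

*Proof.* Take $k=\lfloor p/(\log p)^{1+2\delta}\rfloor$ in Theorem 3. Then $m^{1-\delta}/\log p\to\infty$. ∎

For comparison, the number of true edges is less than $sp$.

## 3 Construction of the Difficult Covariances

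A sparsistent procedure must discard almost all edges that are too weak to detect, so it fits a slightly misspecified model. Under misspecification, likelihood methods follow the Kullback–Leibler projection of the truth (Berk, 1966). We build a tree along which the effects of many undetectable edges add up in one entry of this projection. The main difficulty is to show that a prior depending on $n$ cannot undo the effect.

We may assume $\delta\le1/11$. Throughout this section $p\to\infty$ and $p\le n^{11/10}$. Constants $c,C$ depend only on $\delta$.

### 3.1 The model

Let $d=\lceil16^{4/\delta}\rceil$, and let $L$ be the largest integer with $8d^L\le p$. Consider the complete $d$-ary tree of depth $L$, with root $o$ and leaf set $H$. Thus $|H|\asymp p$.

Introduce a variable $x_v$ for each node and a variable $y_v$ for each internal node. Let $N$ have rows indexed by internal nodes and columns by all nodes. Set $N_{vv}=1$ and $N_{vw}=d^{-1/4}$ when $w$ is a child of $v$, with zeros elsewhere. Take a second copy $x'_v,y'_v$ of these variables, and add further variables to reach dimension $p$. Put
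$$U_0=\begin{pmatrix}I&0\\-N&I\end{pmatrix},\qquad U=\operatorname{diag}(U_0,U_0,I),\qquad B=UU^T,\qquad \Omega=B^{-1}.$$

Let $\mathcal W$ be the space of symmetric matrices supported on the diagonal and, within each copy, on the pairs $(y_v,x_w)$ with $N_{vw}\ne0$ and $(y_v,y_w)$ with $(NN^T)_{vw}\neq0$. For diagonal $D$,
$$U_0\begin{pmatrix}D&Q^T\\Q&Y\end{pmatrix}U_0^T=\begin{pmatrix}D&Q^T-DN^T\\Q-ND&Y-NQ^T-QN^T+NDN^T\end{pmatrix}.$$
Hence $U\mathcal WU^T=\mathcal W$. In particular, $B\in\mathcal W$.

For a vector $z$ indexed by the nodes, let $E(z)$ be the symmetric matrix with $z_v$ at $(x_v,x'_v)$ and $(x'_v,x_v)$, and zeros elsewhere. We call these positions the *node entries*, and speak of root and leaf entries accordingly. Define
$$\mathcal L^+=\mathcal W\oplus\{E(z)\},\qquad \mathcal L=\mathcal W\oplus\{E(z):z_v=0\text{ for }v\in H\}.$$
Matrices in $\mathcal L^+$ have at most $s=2d+3$ nonzero entries per row. Let $P$ be the orthogonal projection onto $\mathcal L$, which deletes the entries outside its pattern. We call $V\in\mathcal L^+$ *normal at* $\Sigma$ if $P(\Theta V\Theta)=0$.

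Let $\eta\in(0,1)$ be a sufficiently small constant, and put
$$\rho=\eta\min\{1,\sqrt{p^{1-\delta}/n}\},\qquad\lambda=5\sqrt{\log p/n},\qquad\tau=\lambda\sqrt p,\qquad\omega=\tau/\rho .$$
For large $p$,
$$p^{\delta/2}\le\omega\le p^{1/20},\qquad n^{-1/2}\le\lambda=\rho\omega/\sqrt p,\qquad n\rho^2\to\infty. \tag{1}$$
Define
$$\mathcal S^+=\{\Sigma\in\mathcal L^+:|\Sigma-B|_\infty\le\rho\},\qquad\mathcal S=\mathcal S^+\cap\mathcal L,\qquad\mathcal O=\{\Sigma=\Sigma^T:\|\Sigma-B\|_{rc}\le2s\eta\}.$$
Since $\|U^{\pm1}\|_{rc}\le C$, the Neumann series gives a constant $M$ such that all $\Sigma\in\mathcal O$ are positive definite with $\|\Sigma\|_{rc},\|\Theta\|_{rc}\le M$. Thus $\mathcal S^+\subset\mathcal O\cap\mathcal G(s,M)$.

The gradient of $\ell$ is $\Theta(S-\Sigma)\Theta$. If $\Sigma,\Sigma'\in\mathcal O$, and $\Sigma,\Sigma',S$ are within $2\rho$ of $B$ entrywise, it follows that
$$|\ell(\Sigma;S)-\ell(\Sigma';S)|\le C\rho|\Sigma-\Sigma'|_1. \tag{2}$$

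### 3.2 Four lemmas

The first lemma realizes all the data sets on one probability space. Let $Z$ be an $n\times p$ standard Gaussian matrix and $W=Z^TZ/n-I$. The event $|W|_\infty\le\lambda$ has probability tending to one.

**Lemma 1.** *For $\Sigma_0\in\mathcal S^+$ there is a matrix $T=T(\Sigma_0)$ with $TT^T=\Sigma_0$ and $\|T\|_{rc}\le C$. The data $ZT^T$ have sample covariance $\Sigma_0+W_{\Sigma_0}$, where $W_{\Sigma_0}=TWT^T$. If $|W|_\infty\le\lambda$, then for all $\Sigma,\Sigma',\Sigma_0,\Sigma_0'\in\mathcal S^+$ we have $|W_{\Sigma_0}|_\infty\le C\lambda$ and*
$$|\langle\Theta-\Theta',W_{\Sigma_0}\rangle|\le C\tau\|\Sigma-\Sigma'\|_F, \tag{3}$$
$$|\langle\Theta-\Theta',W_{\Sigma_0}-W_{\Sigma_0'}\rangle|\le C\lambda\|\Sigma-\Sigma'\|_F\|\Sigma_0-\Sigma_0'\|_F. \tag{4}$$

For a family $\mathfrak P$, a set $A$ and a function $g$, write
$$\mathsf F_A(g)=\frac2n\log\sup_{\pi\in\mathfrak P}\int_Ae^{ng/2}d\pi .$$
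This is increasing in $A$, increasing and convex in $g$, and commutes with adding constants to $g$. For a union of $J$ sets, or a maximum of $J$ functions, it exceeds the largest individual value by at most $(2/n)\log J$. By the definition of $\hat\pi$,
$$\Pi(A)\le\exp\big[\tfrac n2\{\mathsf F_A(\ell)-\mathsf F_{A'}(\ell)\}\big]\quad\text{whenever }\mathsf F_{A'}(\ell)>-\infty. \tag{5}$$

The second lemma handles the arbitrary prior. It finds a point at which the posterior does not respond to normal perturbations of the truth.

**Lemma 2.** *There are constants $c_1\in(0,1/4]$ and $c_2>0$ with the following property. Let $\mathfrak P$ be any family with $0<\sup_\pi\pi(\mathcal S)<\infty$. There are nonrandom $\Sigma_a,\Sigma_*\in\mathcal S$ with $|\Sigma_a-B|_\infty\le\rho/2$ such that, for each fixed $t\in(0,1]$, the following holds with probability tending to one.*

*For every $V$ that is normal at $\Sigma_*$ with $|V|_\infty\le c_1\rho$ and $\|V\|_F\le\tau$, the data generated from $\Sigma_0=\Sigma_a+V$ satisfy*
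$$\mathsf F_{\mathcal S_t}(\ell)\le\mathsf F_{\mathcal S}(\ell)-c_2t^2\rho^2,\qquad\text{where }\ \mathcal S_t=\{\Sigma\in\mathcal S:|\Sigma-\Sigma_*|_\infty\ge t\rho\}.$$

The third lemma supplies normal perturbations that are large at the root and tiny at the leaves. For $\xi\in\{0,1\}^H$, let $\xi^v$ be $\xi$ with its $v$th coordinate set to zero.

**Lemma 3.** *For each $\Sigma_*\in\mathcal S$ there are matrices $V(\xi)$, $\xi\in\{0,1\}^H$, all normal at $\Sigma_*$, such that:*

*(i) the leaf entry $v$ of $V(\xi)$ is zero when $\xi_v=0$;*

*(ii) $\|V(\xi)-V(\xi^v)\|_F\le Cp^{-1/2+\delta/4}$ and $\|V(\xi)\|_F\le Cp^{\delta/4}$;*

*(iii) for large $p$, there is a set $\Xi$ containing at least half of all $\xi$ on which the root entry of $V(\xi)$ is at least $1/2$ and $|V(\xi)|_\infty\le C_1$, for a constant $C_1\ge1$.*

The fourth lemma shows that avoiding false edges forces any procedure to discard the weak true edges too.

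**Lemma 4.** *Let $\Xi$ contain at least half of $\{0,1\}^H$. For $\xi\in\Xi$ and $v\in H$, suppose that the covariances $\Sigma_0(\xi)$ and $\Sigma_0(\xi^v)$ have eigenvalues in $[1/M,M]$ and satisfy*
$$\sqrt n\,\|\Sigma_0(\xi)-\Sigma_0(\xi^v)\|_F\le C|H|^{-\delta/4}.$$
*For any procedure, let $t_v\ge0$ be functions of the draw, and put $\mathcal E_\xi=\{\max_vt_v\le2r,\ \sum_{v:\xi_v=0}t_v\le r\}$. Then, for large $|H|$,*
$$\frac1{|\Xi|}\sum_{\xi\in\Xi}\mathbb E_{\Sigma_0(\xi)}\Big(1_{\mathcal E_\xi}\sum_{v\in H}t_v\Big)\le15r .$$

### 3.3 Proof of Theorem 1

Write $r=r_n=o(\rho)$. Enlarging $r$, we may assume $r\ge\rho/\log p$. Put $h=\sqrt{r\rho}$, so that $r=o(h)$ and $h=o(\rho)$. For $A\subset\mathcal S$, let
$$A^h=\{\Sigma=\Sigma^T:P\Sigma\in A,\ |\Sigma-P\Sigma|_1\le h\}\subset\mathcal O .$$

Restrict each measure in $\mathfrak P$ to $\mathcal S^h$ and push it forward under $P$. The resulting masses are uniformly bounded, because the maximal marginal likelihood is finite and $\mathcal S^h$ is compact. If some mass is positive, apply Lemma 2 to this family to obtain $\Sigma_a,\Sigma_*$. Otherwise take $\Sigma_a=\Sigma_*=B$.

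Apply Lemma 3 at $\Sigma_*$. With $c_3=c_1/C_1$, define
$$\Sigma_0(\xi)=\Sigma_a\pm c_3\rho V(\xi).$$
The sign is that of the root entry of $\Sigma_a-\Sigma_*$, and is $+$ if this entry is zero. For $\xi\in\Xi$, we have $|\Sigma_0(\xi)-B|_\infty\le3\rho/4$, so $\Sigma_0(\xi)\in\mathcal G(s,M)$. Its root entry differs from that of $\Sigma_*$ by at least $c_3\rho/2$. By (1), the perturbation has Frobenius norm at most $\tau$. Its leaf entries are at most $r$ in absolute value. Since $\sqrt n\rho\,p^{-1/2+\delta/4}\le p^{-\delta/4}$, Lemma 4 applies.

Draw $\xi$ uniformly from $\Xi$. Let $\mathcal E$ be the event in the theorem, and let $t_v$ be the absolute value of leaf entry $v$ of the draw $\Sigma$. On $\mathcal E$, the event $\mathcal E_\xi$ holds, $P\Sigma\in\mathcal S_t$ with $t=c_3/4$, and
$$|\Sigma-P\Sigma|_1\le r+2\sum_{v\in H}t_v .$$
Lemma 4 and Markov's inequality therefore give
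$$\mathbb P(\mathcal E)\le\mathbb P(\Sigma\in\mathcal S_t^h)+45r/h .$$

If all measures vanish on $\mathcal S^h$, the first term is zero. Otherwise, on $|W|_\infty\le\lambda$, inequality (2) gives $|\ell(\Sigma)-\ell(P\Sigma)|\le C\rho h=o(\rho^2)$ on $\mathcal S^h$. Lemma 2 and (5) then show that, with probability tending to one,
$$\Pi(\mathcal S_t^h)\le\exp(-c_2t^2n\rho^2/4)\to0 .$$
Thus $\mathbb P(\mathcal E)\to0$. The infimum over $\mathcal G(s,M)$ is at most this average over $\xi$. ∎

## 4 Discussion

The two-step construction of Lee and Lee (2021) achieves something that no choice of prior can. A procedure that is both sparsistent and consistent on these classes must use the data in some way beyond weighting or maximizing the likelihood. Thresholding the draws is one such way. The preliminary screening of Lee, Jo, Lee and Lee (2022) also lies outside our lower bounds, as does tuning by cross-validation.

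The results are worst-case statements. The difficult covariances contain edges below the noise level, so a minimum signal strength assumption excludes them. The constants $s$ and $M$ are very large, and we have not optimized them. The bounds do not address averaged losses, such as the relative Euclidean loss for the minimum variance portfolio.

Two questions remain open. For bounded $s$ and $p>n^{11/10}$, Theorem 3 gives the lower bound $n^{-(1+\delta)/4}$, and we do not know whether inconsistency persists. We also do not know whether any sparsistent posterior attains the rate in Theorem 1 when $p<n$.

# Supplementary Material

We use three standard facts about independent standard Gaussian variables (Wainwright, 2019, Chapters 2 and 6).

- A $\Lambda$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$.
- Bernstein's inequality: $\mathbb P(|\sum a_i(z_i^2-1)|>t)\le2\exp[-c\min\{t^2/\sum a_i^2,\ t/\max|a_i|\}]$.
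- With probability tending to one as $p\to\infty$, $\|Z\|\le2(\sqrt n+\sqrt p)$, and also $\|W\|\le C\sqrt{p/n}$ if $p\le n$.

For $\Sigma,\Sigma'\in\mathcal S$, define an operator on $\mathcal L$ by
$$\Gamma_{\Sigma,\Sigma'}D=\tfrac12P(\Theta D\Theta'+\Theta'D\Theta).$$
It is self-adjoint with quadratic form $\|\Theta^{1/2}D\Theta'^{1/2}\|_F^2$, so its eigenvalues lie in $[M^{-2},M^2]$. Moreover,
$$P(\Theta'-\Theta)=\Gamma_{\Sigma,\Sigma'}(\Sigma-\Sigma'). \tag{6}$$

## A Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* A principal $2\times2$ block of an initial draw is distributed as $Q^{1/2}G^{-1}Q^{1/2}$. Here $Q$ is the same block of $A_n+nS$, and $G$ is an independent standard Wishart matrix with $n+O(1)$ degrees of freedom.

By Bernstein's inequality and a union bound, every entry of the initial draw has error less than $\gamma\sqrt{\log p/n}$ with probability tending to one. Thresholding then removes all false edges and at most doubles this entrywise bound. Summing over a row gives the spectral bound. Since that bound tends to zero, the eigenvalue adjustment is inactive. ∎

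*Proof of Lemma 1.* Put $A=U^{-1}(\Sigma_0-B)U^{-T}$. For small $\eta$ we have $\|A\|_{rc}\le1/2$. Define $T=U(I+A)^{1/2}$ by the binomial series. Then $\|T\|_{rc}\le C$, which gives the entrywise bound.

Let $\Delta=\Sigma-\Sigma'$, so that $\Theta'-\Theta=\Theta\Delta\Theta'$. Inequality (3) follows from
$$|T^T\Theta\Delta\Theta'T|_1\le C|\Delta|_1\le C\sqrt{sp}\,\|\Delta\|_F .$$

For (4), put $\Delta_0=\Sigma_0-\Sigma_0'$ and $T'=T(\Sigma_0')$. Telescoping each power in the series gives $T-T'=\sum_jA_j\Delta_0A_j'$, with $\sum_j\|A_j\|_{rc}\|A_j'\|_{rc}\le C$. Let $a_i$ and $b_i$ be the absolute row sums of $\Delta$ and $\Delta_0$. For any matrix $Q$,
$$|\Delta Q\Delta_0|_1\le\sum_{i,j}a_i|Q_{ij}|b_j\le s\|Q\|_{rc}\|\Delta\|_F\|\Delta_0\|_F .$$
Hence $|(\Theta-\Theta')(T-T')|_1\le C\|\Delta\|_F\|\Delta_0\|_F$. The same bound follows for $|T^T(\Theta-\Theta')T-T'^T(\Theta-\Theta')T'|_1$. Pairing with $W$ proves (4). ∎

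## B Proof of Lemma 2

We twice choose a point by maximizing a function perturbed by a quadratic. This device is familiar from smooth variational principles (Borwein and Preiss, 1987). All $o(\cdot)$ terms below have nonrandom bounds that do not depend on $\mathfrak P$ or $V$.

**Step 1: localization in Frobenius norm.** Partition $\mathcal S$ into at most $(2p)^{sp}$ cubes $Q_j$ of side $\rho/p$, with centers $\Sigma_j$. Put $b_j=\mathsf F_{Q_j}(0)\in[-\infty,\infty)$. For a small constant $a_1>0$, number the cubes so that $j=1$ maximizes
$$b_j+\ell(\Sigma_j;B)+a_1\|P(\Theta_j-\Omega)\|_F^2 .$$
Then $b_1$ is finite. Let $\Sigma_b=B-2a_1P(\Theta_1-\Omega)$, and choose $a_1$ so that $|\Sigma_b-B|_\infty\le\rho/4$. Expanding the square gives
$$b_j+\ell(\Sigma_j;\Sigma_b)\le b_1+\ell(\Sigma_1;\Sigma_b)-a_1\|P(\Theta_j-\Theta_1)\|_F^2 .$$
By (6), the last norm is at least $M^{-2}\|\Sigma_j-\Sigma_1\|_F$.

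Suppose that $\Sigma_0\in\mathcal S^+$, $\|\Sigma_0-\Sigma_b\|_F\le2\tau$ and $|W|_\infty\le\lambda$. By (2), $\ell$ varies by at most $C\rho^2$ on each cube. Using (3), we obtain
$$\mathsf F_{Q_j}(\ell)\le\mathsf F_{Q_1}(\ell)-c\|\Sigma_j-\Sigma_1\|_F^2+C\tau\|\Sigma_j-\Sigma_1\|_F+C\rho^2 .$$
Each cube has Frobenius diameter at most $\tau$, and $(2/n)\log\{(2p)^{sp}\}\le C\tau^2$. Thus, for a large constant $R$,
$$\mathsf F_{\mathcal S\setminus\mathcal K}(\ell)\le\mathsf F_{\mathcal K}(\ell)-\tau^2,\qquad\text{where }\ \mathcal K=\{\Sigma\in\mathcal S:\|\Sigma-\Sigma_1\|_F\le R\tau\}. \tag{7}$$

**Step 2: choice of $\Sigma_a$.** Let $\tilde Z$ be the Euclidean projection of $Z$ onto the convex set $\{\|Z\|\le2(\sqrt n+\sqrt p)\}$. Define $\tilde W_{\Sigma_b}$ from $\tilde Z$ as $W_{\Sigma_b}$ is defined from $Z$. For $Y\in\mathcal L$, put
$$g_Y(\Sigma)=\ell(\Sigma;\Sigma_b)-\langle\Theta-\Theta_1,\tilde W_{\Sigma_b}+Y\rangle,\qquad f(Y)=\mathbb E\,\mathsf F_{\mathcal K}(g_Y).$$
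For $\Sigma\in\mathcal K$, the random part of $g_Y(\Sigma)$ is $\operatorname{tr}(Q\tilde Z^T\tilde Z)/n$ with $\|Q\|_F\le C\tau$. Hence $\mathsf F_{\mathcal K}(g_Y)$ is Lipschitz in $Z$ with constant
$$\Lambda=C\tau(\sqrt n+\sqrt p)/n\le C\rho^2\omega^3/\sqrt p .$$
Also,
$$|f(Y)-f(Y')|\le C\min\{\tau\|Y-Y'\|_F,\ \rho|Y-Y'|_1\}. \tag{8}$$

Let $Y_*$ maximize $f(Y)-a_2\|Y\|_F^2$ over $\mathcal L$, where $a_2$ is a large constant. Then
$$f(Y_*+Y)-f(Y_*)\le2a_2\langle Y_*,Y\rangle+a_2\|Y\|_F^2\qquad(Y\in\mathcal L). \tag{9}$$
Letting $Y\to0$ along rays and using (8) gives $\|Y_*\|_F\le C\tau/a_2$ and $|Y_*|_\infty\le C\rho/a_2$. Choose $a_2$ so that these bounds are at most $\tau$ and $\rho/4$. Set $\Sigma_a=\Sigma_b+Y_*$.

With $g=g_{Y_*}$ and $\bar\Theta=\Theta_1-2a_2Y_*$, inequality (9) reads
$$\mathbb E\,\mathsf F_{\mathcal K}\big(g+\langle\bar\Theta-\Theta,Y\rangle-a_2\|Y\|_F^2\big)\le\mathbb E\,\mathsf F_{\mathcal K}(g)\qquad(Y\in\mathcal L). \tag{10}$$

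**Step 3: a small set of directions.** Put $\theta=\rho/(\omega^2\log p)$. Then $\theta=o(\rho)$ and $\theta\tau^2=o(\rho^2)$. For $\Sigma\in\mathcal K$, define $\Sigma^\flat\in\mathcal K$ by rounding each entry of $\Sigma-\Sigma_1$ toward zero to a multiple of $\theta$. At most $(R\tau/\theta)^2$ rounded entries are nonzero. So $\Sigma^\flat$ takes at most $\exp(C\omega^6\log^3p)$ values.

For $\Sigma,\Sigma'\in\mathcal K$, let $D$ be $\Sigma^\flat-\Sigma'^\flat$ with all entries smaller than $4\theta$ in absolute value deleted. With $\Delta=\Sigma-\Sigma'$, we have
$$|\Delta-D|_\infty\le6\theta,\qquad\|D\|_F\le2R\tau,\qquad\langle\Delta,D\rangle\ge\|D\|_F^2/2. \tag{11}$$
Put $Y=a_3\Gamma_{\Sigma^\flat,\Sigma'^\flat}^{-1}D$, where $a_3=1/(8a_2M^4)$. Let $\mathcal Y$ be the set of all matrices obtained in this way. Then $\mathcal Y=-\mathcal Y$ and $\log|\mathcal Y|\le C\omega^6\log^3p$.

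The operators $\Gamma_{\Sigma,\Sigma'}$ and $\Gamma_{\Sigma^\flat,\Sigma'^\flat}$ differ by at most $C\theta$ in norm. By (6) and (11), with $c_0=a_3/4$,
$$\langle\Theta'-\Theta,Y\rangle-2a_2\|Y\|_F^2\ge c_0\|D\|_F^2-C\theta\tau^2. \tag{12}$$

**Step 4: choice of $\Sigma_*$.** Define the nonrandom continuous function
$$\Psi(\Sigma)=\max_{Y\in\mathcal Y}\{\langle\bar\Theta-\Theta,Y\rangle-a_2\|Y\|_F^2\}.$$
By (10), Gaussian concentration and a union bound, with probability at least $1-1/p$,
$$\mathsf F_{\mathcal K}(g+\Psi)-\mathsf F_{\mathcal K}(g)\le C\Lambda\sqrt{\log(p|\mathcal Y|)}+\frac2n\log|\mathcal Y|=o(\rho^2).$$
The last equality follows from (1), since $\omega^6/\sqrt p\le p^{-1/5}$ and $\omega^8/p\le p^{-3/5}$.

Let $\Sigma_*$ minimize $\Psi$ on $\mathcal K$. The event just described is nonempty, so $\Psi(\Sigma_*)\le o(\rho^2)$. From now on take $\Sigma'=\Sigma_*$ in Step 3, and regard $\Delta$ and $D$ as functions of $\Sigma$. Use $Y$ to bound $\Psi(\Sigma)$ from below, and $-Y$ to bound $\Psi(\Sigma_*)$. Then (12) gives $\Psi(\Sigma)\ge c_0\|D\|_F^2-o(\rho^2)$. On the same event, therefore,
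$$\mathsf F_{\mathcal K}(g+c_0\|D\|_F^2)\le\mathsf F_{\mathcal K}(g)+o(\rho^2). \tag{13}$$
By convexity of $\mathsf F_{\mathcal K}$, this implies
$$\mathsf F_{\mathcal K}(g-c_0\|D\|_F^2)\ge\mathsf F_{\mathcal K}(g)-o(\rho^2). \tag{14}$$

**Step 5: normal perturbations.** Assume also that $|W|_\infty\le\lambda$ and $\tilde Z=Z$. Let $\Sigma_0=\Sigma_a+V$ be as in the lemma. Then $\|\Sigma_0-\Sigma_b\|_F\le2\tau$, so (7) holds. By (4) and $\lambda\tau^2=o(\rho^2)$, uniformly on $\mathcal K$,
$$\ell(\Sigma)=g(\Sigma)+\langle\Theta_*-\Theta,V\rangle+K_0+o(\rho^2),$$
where $K_0$ does not depend on $\Sigma$.

Now
$$\Theta_*-\Theta=\Theta_*\Delta\Theta_*-\Theta_*\Delta\Theta\Delta\Theta_* .$$
The first term is orthogonal to $V$, because $\Delta\in\mathcal L$ and $V$ is normal. By (11), $\|\Delta\Theta\Delta-D\Theta D\|_F\le C\theta\tau$. Therefore, if $c_1$ is small enough,
$$|\langle\Theta_*-\Theta,V\rangle|\le M^3\|V\|\,\|D\|_F^2+C\theta\tau^2\le\frac{c_0}2\|D\|_F^2+o(\rho^2).$$

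By (14), $\mathsf F_{\mathcal K}(\ell)\ge\mathsf F_{\mathcal K}(g)+K_0-o(\rho^2)$. On $\mathcal K\cap\mathcal S_t$ we have $\|D\|_F\ge t\rho-6\theta$, so (13) gives
$$\mathsf F_{\mathcal K\cap\mathcal S_t}(\ell)\le\mathsf F_{\mathcal K}(g)+K_0-c_0t^2\rho^2/2+o(\rho^2).$$
Combining these two bounds with (7) proves the lemma with $c_2=\min(c_0,1)/4$. ∎

## C Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $\kappa=\sqrt d/16\ge d^{1/2-\delta/4}$. Give each variable the depth of its node, and give the added variables depth zero. Let $K$ be diagonal with entries $\kappa^{\text{depth}}$, and write $|A|_w=|KA|_\infty$.

We first construct a linear map $\mathcal R:\mathbb R\times\mathcal L\to\mathcal L^+$ such that $V=\mathcal R(t,Y)$ has root entry $t$ and
$$P(\Omega V\Omega)=Y,\qquad|V|_w\le C(|t|+|Y|_w). \tag{15}$$
Since $\Omega$ is block diagonal, the equation splits into a part in $\mathcal W$ and a part for the node entries.

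The map $\mathcal A:Y\mapsto UYU^T$ is a bijection of $\mathcal W$, and on $\mathcal W$ we have $P(\Omega\,\cdot\,\Omega)=(\mathcal A^{-1})^*\mathcal A^{-1}$. So for $Y\in\mathcal W$ the solution is $UP(U^TYU)U^T$. Its weighted norm is at most $C|Y|_w$, because $U$ only connects depths differing by at most one.

For the other part, the $x$-block of $\Omega$ is $Q=I+N^TN$. Node entry $v$ of $\Omega E(z)\Omega$ is $\sum_wQ_{vw}^2z_w$. Take $z_o=t$, and give all children of $v$ a common value $z_v^+$. Write $z_v^-$ for the value at the parent of $v$, and $Y_v$ for node entry $v$ of $Y$. The equations are $4z_o+\sqrt d\,z_o^+=Y_o$ and, at the other internal nodes,
$$d^{-1/2}z_v^-+(5+4d^{-1/2})z_v+\sqrt d\,z_v^+=Y_v .$$
Solve them successively for $z_v^+$. Since $\kappa/\sqrt d=1/16$, induction on depth gives $|E(z)|_w\le\max(|t|,|Y|_w)$. This proves (15).

The matrices $U^{-1}$ and $\Sigma_*-B$ also connect only depths differing by at most one. The Neumann series therefore bounds both $\|\Theta_*-\Omega\|_{rc}$ and $\|K(\Theta_*-\Omega)K^{-1}\|_{rc}$ by $C\eta$, with $C$ independent of $\eta$. For small $\eta$, the map
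$$V\mapsto\mathcal R\big(1,P(\Omega V\Omega-\Theta_*V\Theta_*)\big)$$
is thus a contraction in $|\cdot|_w$ with factor at most $1/2$. Its fixed point $V^0$ is normal at $\Sigma_*$, has root entry one, and satisfies $|V^0|_w\le C$. Its leaf entries obey
$$|z_v^0|\le C\kappa^{-L}\le Cp^{-1/2+\delta/4}.$$

For $z$ supported on the leaves, the unique normal matrix with leaf entries $z$ is
$$\mathcal Tz=E(z)-\Gamma_{\Sigma_*,\Sigma_*}^{-1}P\{\Theta_*E(z)\Theta_*\}.$$
In particular $V^0=\mathcal Tz^0$, and $\|\mathcal Tz\|_F\le C\|z\|_2$ for every $z$. Put $V(\xi)=\mathcal T\big((2\xi_vz_v^0)_{v\in H}\big)$. Then (i) and (ii) hold.

For uniform $\xi$, each entry of $V(\xi)-V^0$ is a Rademacher sum whose coefficients have Euclidean norm at most $Cp^{-1/2+\delta/4}$. Hoeffding's inequality and a union bound give $|V(\xi)-V^0|_\infty\le1/2$ with probability tending to one. This proves (iii). ∎

*Proof of Lemma 4.* Under a covariance $\Sigma_0$, the log likelihood ratio against $\Sigma_0'$ is distributed as
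$$\frac12\sum_{i=1}^n\sum_j\{\mu_jz_{ij}^2-\log(1+\mu_j)\}, \tag{16}$$
where the $1+\mu_j$ are the eigenvalues of $\Sigma_0^{1/2}\Theta_0'\Sigma_0^{1/2}$. For the pairs in the lemma, $n\sum\mu_j^2\le C|H|^{-\delta/2}$. The mean of (16) tends to zero. By Bernstein's inequality, the ratio exceeds two with probability at most $1/|H|$.

The terms with $\xi_v=0$ contribute at most $r$. If $\xi_v=1$, then on $\mathcal E_\xi$ we have $\sum_{w:\xi_w^v=0}t_w\le3r$. Changing measure gives
$$\mathbb E_{\Sigma_0(\xi)}(t_v1_{\mathcal E_\xi})\le2\,\mathbb E_{\Sigma_0(\xi^v)}\Big[t_v1\Big\{\sum_{w:\xi^v_w=0}t_w\le3r\Big\}\Big]+\frac{2r}{|H|}.$$
Sum over $(\xi,v)$, and group the first terms on the right by the value of $\xi^v$. Each group contributes at most $6r$, and there are at most $2|\Xi|$ groups. The average is at most $r+12r+2r$. ∎

## D Proofs of Theorems 2 and 3

Both proofs rest on the following form of the monotonicity of exponential families.

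**Lemma 5.** *Let two data sets give functions $\ell_0,\ell_1$ and posteriors $\Pi_0,\Pi_1$ under the same family $\mathfrak P$. If*
$$\sup_{A_1}(\ell_1-\ell_0)\le\inf_{A_0}(\ell_1-\ell_0)-\gamma,$$
*then $\Pi_0(A_0)\Pi_1(A_1)\le e^{-n\gamma/2}$.*

*Proof.* We may assume that the product is positive. By (5), $2/n$ times its logarithm is at most
$$\{\mathsf F_{A_1}(\ell_1)-\mathsf F_{A_1}(\ell_0)\}-\{\mathsf F_{A_0}(\ell_1)-\mathsf F_{A_0}(\ell_0)\}\le-\gamma .\qquad∎$$

### Proof of Theorem 2

This proof uses its own construction and notation. We may assume $\beta<1/3$. Suppose that the procedure is sparsistent and consistent with radius $r\to0$, where we may take $r\ge1/\log n$. Put
$$b=\lfloor n^\beta/3\rfloor,\qquad\varepsilon=\frac1{\sqrt n\log n},\qquad R=\Big\lceil\frac{3\log n}{\log(1/r)}\Big\rceil,\qquad u=b^{-1/2}\mathbf 1_b .$$
Then $R=o(\log n)$, and $(9r)^{R-1}\le1/n$ for large $n$.

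**Step 1: construction.** Define three matrices with $R+1$ block rows, each block being $b\times b$.

- $G$ is block tridiagonal, with diagonal blocks $I$ and adjacent blocks $uu^T/4$.
- $Q=\operatorname{diag}(uu^T/b,0,\ldots,0,-b\varepsilon uu^T)$.
- $K=\operatorname{diag}(K_1,\ldots,K_1,I)$, where $K_1=I+(\sqrt b-1)uu^T$.

A component of type $\zeta\in\{0,1\}$ has covariance
$$\Sigma^{(\zeta)}=\begin{pmatrix}K&0\\0&K\end{pmatrix}\tilde\Sigma^{(\zeta)}\begin{pmatrix}K&0\\0&K\end{pmatrix},\qquad\tilde\Sigma^{(\zeta)}=\begin{pmatrix}G&\zeta Q\\\zeta Q&G\end{pmatrix}.$$
Call the $b^2$ positions of the last block of $Q$ *weak*. In type one, each has the value $-\varepsilon$.

Take $N_0=\lceil b^2\log n\rceil$ independent components with independent uniform types. In each component of type one, delete one uniformly chosen weak entry and its transpose. Since $3\beta<1$, this uses fewer than $p$ variables. Complete the covariance with an identity block. For large $n$, the result lies in $\mathcal G(n^\beta,3)$.

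**Step 2: the weak entries are discarded.** Apply (16), Bernstein's inequality and a union bound over at most $n^2$ alternatives. With probability tending to one, the likelihoods of the possible deleted positions in each component are within a factor four of one another. Given such data and the types, the deleted positions are independent of one another and of the draw. Each takes every value with probability at least $1/(4b^2)$.

So the probability that the draw has no false edge, but has nonzero weak entries in at least $b^2\sqrt{\log n}=o(N_0)$ components, tends to zero.

For a given component, let $A_\zeta$ be the set of $\Sigma$ such that:

- there are no nonzero entries between the component and the other variables;
- the submatrix of the component is within $2r$ of $\Sigma^{(\zeta)}$ in spectral norm;
- this submatrix vanishes at the weak positions and wherever $\Sigma^{(\zeta)}$ vanishes.

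By averaging over components, there is a fixed one whose type $\zeta$ satisfies $\mathbb P(\Sigma\in A_\zeta)\to1$. Restoring its deleted entry changes the law of the data by $o(1)$ in total variation.

Generate two data sets that agree outside this component and have covariance $\Sigma^{(0)}$ or $\Sigma^{(1)}$ on it. However they are coupled, $\Pi_0(A_0)\Pi_1(A_1)\to1$ in probability. We now contradict this.

**Step 3: the likelihood difference.** Work in the coordinates of $\tilde\Sigma^{(\zeta)}$. Generate the two samples from the same Gaussian matrix, using the factors
$$(\tilde\Sigma^{(0)})^{1/2}\big\{(\tilde\Sigma^{(0)})^{-1/2}\tilde\Sigma^{(\zeta)}(\tilde\Sigma^{(0)})^{-1/2}\big\}^{1/2}.$$
These differ by a matrix of rank at most four and norm $O(b\varepsilon)$. With probability tending to one, the difference of the sample covariances is thus $\tilde\Sigma^{(1)}-\tilde\Sigma^{(0)}$ plus a matrix of rank at most eight and norm $O(b\varepsilon\sqrt{Rb/n})$.

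For $\Sigma\in A_0\cup A_1$, write the rescaled submatrix as $\begin{pmatrix}F&D\\D^T&F'\end{pmatrix}$. Its inverse has bounded norm. On $A_0$ we have $D=0$. On $A_1$, the only nonzero block of $D$ is the first, and it equals $K_1^{-1}(uu^T+\Delta_c)K_1^{-1}$ with $\|\Delta_c\|\le2r$.

Put $F''=F'-D^TF^{-1}D$. Since $\|DK\|\le b^{-1/2}+2r$, both $F$ and $F''$ have the form
$$G+K^{-1}\Delta K^{-1},\qquad\Delta\text{ block tridiagonal},\quad\|\Delta\|\le3r. \tag{17}$$
Block inversion gives
$$(\ell_1-\ell_0)(\Sigma)=2\langle F^{-1}DF''^{-1},Q\rangle+O\big(b\varepsilon\sqrt{Rb/n}\big). \tag{18}$$

**Step 4: transmission along the chain.** Let $F$ have the form (17). Let $a=F^{-1}f$, where $f$ equals $u$ in the first or last group and zero elsewhere. Then $\|a\|\le3$. Write its $j$th group as $a_j=\alpha_ju+z_j$ with $z_j\perp u$. Projecting the $j$th equation onto $u^\perp$ gives, for $j<R$,
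$$\|z_j\|\le3r\sum_{|i-j|\le1}\big(|\alpha_i|/\sqrt b+\|z_i\|\big).$$
Iterating this bound for $\max_{i\le j}\|z_i\|$, we get
$$\|z_1\|\le b^{-1/2}\sum_{j=1}^{R-1}(9r)^j\max_{i\le j+1}|\alpha_i|+3/n. \tag{19}$$
In particular, $\|K_1^{-1}a_1\|\le Cb^{-1/2}$.

If $f$ is supported on the last group, block elimination gives $a_j=-M_ja_{j+1}$, where
$$M_1=F_{11}^{-1}F_{12},\qquad M_j=(F_{jj}-F_{j,j-1}M_{j-1})^{-1}F_{j,j+1}.$$
When $\Delta=0$, we have $M_j=m_juu^T$ with $m_j\in[1/4,1/3]$. The recursion is a contraction with factor less than $1/2$ on matrices of norm at most $1/2$. So in general $M_j=m_juu^T+O(r)$, uniformly in $j$. Also $a_{R+1}=(1-m_R/4)^{-1}u+O(r)$.

Backward induction gives $\|z_j\|\le|\alpha_j|$ and $-1/2\le\alpha_j/\alpha_{j+1}\le-1/8$. Hence $(-1)^R\alpha_1\ge8^{-R}/2$, and (19) gives $\|z_1\|=o(|\alpha_1|/\sqrt b)$. Thus $y=K_1^{-1}a_1$ satisfies
$$(-1)^Ru^Ty\ge8^{-R}/(2\sqrt b),\qquad\|y\|\le2|u^Ty| .$$

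Apply these estimates to $F$ and $F''$. On $A_1$, the two nonzero blocks of $Q$ give
$$\langle F^{-1}DF''^{-1},Q\rangle\le Cb^{-2}-c\,\varepsilon\,64^{-R}.$$
Here $\varepsilon64^{-R}=n^{-1/2-o(1)}$. This dominates $b^{-2}$ because $\beta>1/4$, and it dominates the remainder in (18) because $\beta<1/3$. On $A_0$ the inner product is zero. Lemma 5 now gives $\Pi_0(A_0)\Pi_1(A_1)\to0$ in probability, a contradiction. ∎

### Proof of Theorem 3

Fix an integer $J\ge2$ and put $q=\lfloor m/J\rfloor$. Carry out the construction of Section 3.1 with $q$ in place of $p$. Then $\rho=\eta\sqrt{q^{1-\delta}/n}$ and $r=r_n=o(\rho)$. As before, assume $r\ge\rho/\log q$ and put $h=\sqrt{r\rho}$.

Apply Lemma 3 with $\Sigma_*=B$. Let $E_o$ be $E(z)$ for $z$ the indicator of the root, and put $Y=\Gamma_{B,B}^{-1}E_o$. Choose a constant $a>0$ with $a\|Y\|_F\le1/4$, and set $\tilde V(\xi)=c_3\rho\{V(\xi)-aY\}$. For $\xi\in\Xi$, this matrix has root entry at least $c_3\rho/4$, and
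$$P(\Omega\tilde V\Omega)=-ac_3\rho E_o,\qquad|\tilde V|_\infty\le\rho/2,\qquad\|\tilde V\|_F\le C\rho q^{\delta/4}.$$
Since $q\le\sqrt n$, we also have $|\tilde V|_1\le C\rho q^{1/2+\delta/4}=o(1)$.

Let $\Sigma_0$ have $J(k+1)$ diagonal blocks $B+(j/J)\tilde V(\xi)$, followed by an identity block. Draw the pairs $(j,\xi)$ independently and uniformly from $\{1,\ldots,J\}\times\Xi$. Let $\mathcal E$ be the event in the theorem. On $\mathcal E$, false edges touch at most $2k$ blocks. So for some fixed block, the probability that $\mathcal E$ holds and the block is touched is at most $2/J$.

Let $A_{j,\xi}$ be the set of covariances that have no nonzero entries between this block and the other variables, and whose submatrix $\Sigma$ on the block satisfies
$$\Sigma\in\mathcal L^+,\qquad|\Sigma-B-(j/J)\tilde V(\xi)|_\infty\le r,\qquad|\Sigma-P\Sigma|_1\le h .$$
Apply Lemma 4 conditionally on $j$ and on the parameters of the other blocks. With Markov's inequality, it gives
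$$\mathbb P(\mathcal E)\le2/J+\mathbb E\,\Pi(A_{j,\xi})+o(1). \tag{20}$$

Fix $\xi$ and the data outside the block. Generate the $J$ versions of the data on the block from a common $Z$ as in Lemma 1, and suppose $|W|_\infty\le\lambda$. For $j>i$, take elements of $A_{j,\xi}$ and $A_{i,\xi}$ with submatrices $\Sigma$ and $\Sigma'$, and put $\Delta=\Sigma-\Sigma'$. By (4), the value of $\ell_j-\ell_i$ at the first element minus its value at the second is
$$\frac{j-i}J\langle\Theta\Delta\Theta',\tilde V\rangle+O(\lambda\rho^2q^{1/2+\delta/4})=\frac{j-i}J\langle\Delta,\Omega\tilde V\Omega\rangle+o(\rho^2).$$
Here we used $|\Theta\Delta\Theta'-\Omega\Delta\Omega|_\infty\le C\rho^2$ and $|\tilde V|_1=o(1)$.

The root entry $\Delta_o$ is at least $c_3\rho/(4J)-2r$, and
$$\langle\Delta,\Omega\tilde V\Omega\rangle=-2ac_3\rho\,\Delta_o+O(h\rho).$$
Thus Lemma 5 applies with $\gamma=c\rho^2/J^2$. Since $n\rho^2\to\infty$, all pairwise products of the numbers $\Pi_j(A_{j,\xi})$ tend to zero. Their sum is therefore at most $1+o(1)$. By (20), $\limsup\mathbb P(\mathcal E)\le3/J$. Since $J$ is arbitrary, the theorem follows. ∎
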